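# Faster than Parametric Bayesian Inference through a Shock, Application to Small Density Perturbations in the Multidimensional Euler System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shocks are usually regarded as an obstacle to Bayesian inversion, because they make the forward model discontinuous in its input. We show that a shock can improve the rate at which an unknown function is recovered, even beyond the parametric rate $N^{-1/2}$.

We consider the Euler system of a perfect gas in any dimension $d$. A known planar shock of arbitrary strength crosses a gas at rest. The density of this gas carries an unknown perturbation, compactly supported and small in $H^\alpha$, where $\alpha>(d+5)/2$ is an integer. We first prove that the arrival times of the front determine the perturbation with Lipschitz stability.

We then consider $N$ values of the density or of the pressure, with Gaussian noise, at uniformly distributed points of a sufficiently large space-time window. The minimax $L^2$ rate is $N^{-\alpha/(\alpha+1+d)}$, which is faster than $N^{-1/2}$ when $\alpha>d+1$. Without the shock, no method beats $N^{-\alpha/(2\alpha+d)}$. For every prior on this class, the posterior contracts at the minimax rate at prior-almost every true perturbation. At a prescribed true perturbation, under a small ball condition on the prior, we obtain a slower rate. It still beats $N^{-1/2}$ when $\alpha\ge 2d+1$, and it also holds for sufficiently accurate surrogate models.

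**AMS subject classifications:** 35L67, 35Q31, 35R30, 62F15, 62G20

**Key words:** Statistical inverse problems, posterior contraction, multidimensional shocks, uniform Lopatinskii condition, compressible gas dynamics.

## 1 Introduction

In many hydrodynamic experiments the initial state of the fluid is poorly known and has to be inferred from noisy measurements of the flow. The Bayesian approach summarizes these measurements in a posterior distribution. One then wants to know how to compute this distribution, and how much it can reveal about the input.

The first question has led to surrogate forward models, such as Polynomial Chaos expansions [20]. Birolleau, Poëtte and Lucor [2] adapted this strategy to the discontinuous responses of hyperbolic conservation laws. Their experiments also raise the second question. They find posteriors that are flat on a set which shrinks as detectors are added, and they remark that this raises questions about the conditioning of inverse problems with discontinuities. Their last test recovers one interface position in a one-dimensional Euler flow, as a first step toward mixing zones. The unknown in a mixing zone is a density field in several dimensions. We determine how accurately such a field can be recovered when it is a small smooth perturbation of a constant.

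For conservation laws, the Bayesian theory has concentrated on well-posedness and approximation of the posterior, in the scalar case [7, 22] and in data assimilation [16]. Contraction of the posterior in flows with shocks has been studied numerically [25]. The general theory of rates for nonlinear inverse problems [23], including its extension to surrogates [24], assumes that the forward map is Lipschitz into $L^2$. This fails here: a displacement $\epsilon$ of a shock changes the flow by about $\sqrt\epsilon$ in $L^2$.

It is classical that jumps can be located with unusual accuracy. This holds for finitely many parameters [13] and for the boundary of a region in an image [14], including by Bayesian methods [17]. In the image problem, the boundary is itself the unknown. To use a shock front in this way, one must show that its geometry stably determines the input of the equations. Inverse piston problems are of this type in one dimension or under symmetry [5, 11, 18]; see [27] for a different inverse problem for the Euler system. The linearized response of a planar shock to a given density field is also well understood [4, 12].

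Our main step is an inverse estimate for the nonlinear problem, without symmetry. When the front is prescribed and the density ahead of it is unknown, the Rankine–Hugoniot relations become boundary conditions for the shocked gas. We prove that they satisfy the uniform Lopatinskii condition for every perfect gas and every shock strength. Together with Majda's stability condition [19], this shows that a small density perturbation and the gradient of the arrival time control each other. The front is one derivative smoother than the density, and it can be located at the rate of boundary estimation. This yields the rate $N^{-\alpha/(\alpha+1+d)}$ on a small ball of $H^\alpha$. An estimate in $H^{-1}$ shows that the rate is optimal. To our knowledge, these are the first minimax and posterior contraction rates for an unknown function in a system of conservation laws with a shock.

Section 2 formulates the statistical problem. Section 3 constructs the forward model and proves the stability estimates. Section 4 establishes the convergence rates. Section 5 compares them with those for data without a front and for finitely many parameters.

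## 2 The statistical inverse problem

Let $d\ge1$ and $\gamma>1$. We write $x=(x_1,x')\in\mathbb R\times\mathbb R^{d-1}$, and $e_1$ is the first coordinate vector. The state $U=(\rho,u,p)$ obeys

$$
\begin{cases}
\partial_t\rho+\operatorname{div}(\rho u)=0,\\
\partial_t(\rho u)+\operatorname{div}(\rho u\otimes u)+\nabla p=0,\\
\partial_t\mathcal E+\operatorname{div}((\mathcal E+p)u)=0,
\end{cases}
\qquad \mathcal E=\frac{\rho|u|^2}2+\frac p{\gamma-1}. \tag{2.1}
$$

We choose units in which the unperturbed gas is $U_+=(1,0,p_0)$ and the incident shock has speed $1$. Then $\beta=\gamma p_0\in(0,1)$ is the inverse square of its Mach number. The state behind the shock is

$$
U_-=\big(1/w,\ (1-w)e_1,\ p_0+1-w\big),\qquad w=1-\kappa(1-\beta),\qquad \kappa=\frac2{\gamma+1}.
$$

Fix an integer $\alpha>(d+5)/2$. The unknown belongs to

$$
\Theta=\{\theta\in H^\alpha(\mathbb R^d):\ \operatorname{supp}\theta\subset[0,1]^d,\ \|\theta\|_{H^\alpha}\le\delta\},
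$$

which is compact in $L^2$. For $t\le0$ the flow is the exact solution

$$
U_\theta(t,x)=\begin{cases}U_-,&x_1<t,\\ (1+\theta(x),0,p_0),&x_1>t.\end{cases} \tag{2.2}
$$

For $t>0$ it is the solution with a single shock constructed in Theorem 3.1. We denote by $\tau_\theta(x)$ the time at which the shock reaches $x$.

The flow is observed in the window

$$
\mathcal W=[-R-1,R+1]\times Q,\qquad Q=[-R,R]^d.
$$

The constants $R$ (large) and $\delta$ (small) are fixed in Section 3 and do not depend on $N$.

The measured quantity is $G_\theta=g(U_\theta)$, where $g$ is any smooth function with $g(U_-)\ne g(U_+)$. The density and the pressure are examples. After an affine change of the data, we may assume that $g(U_-)=1$ and $g(U_+)=-1$. The data are $D_N=(X_i,m_i)_{i\le N}$, with

$$
m_i=G_\theta(X_i)+\sigma\zeta_i. \tag{2.3}
$$

The $X_i$ are uniform on $\mathcal W$, the $\zeta_i$ are standard Gaussian, all these variables are independent, and $\sigma>0$ is known. We write $\mathbb P_\theta$ for the law of the data. A prior $\Pi$ on $\Theta$ gives the posterior

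$$
\Pi(d\theta\mid D_N)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^N\big(m_i-G_\theta(X_i)\big)^2\Big)\,\Pi(d\theta). \tag{2.4}
$$

Replacing $G_\theta$ in (2.4) by a surrogate $\widetilde G_{N,\theta}$ defines $\widetilde\Pi(\cdot\mid D_N)$.

Constants may depend on $d,\alpha,\gamma,\beta,g,\sigma$, and may change from line to line.

## 3 Representation of the forward model by arrival times

This section proves the following deterministic result.

**Theorem 3.1.** *There exist $R>1$ and $C$ such that the following holds for all sufficiently small $\delta>0$. For each $\theta\in\Theta$, the flow (2.2) extends to an entropy solution of (2.1) up to time $R+1$. It is $C^1$ on both sides of a single shock $t=\tau_\theta(x)$, and*

$$
\|\tau_\theta-x_1\|_{H^{\alpha+1}(Q)}\le C\|\theta\|_{H^\alpha}. \tag{3.1}
$$

*For all $\theta,\theta'\in\Theta$,*

$$
\|\tau_\theta-\tau_{\theta'}\|_{H^{k+1}(Q)}\le C\|\theta-\theta'\|_{H^k(\mathbb R^d)},\qquad k=-1,0,1, \tag{3.2}
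$$

*and conversely*

$$
\boxed{\ \|\theta-\theta'\|_{L^2}\le C\|\nabla\tau_\theta-\nabla\tau_{\theta'}\|_{L^2(Q)}.\ } \tag{3.3}
$$

### 3.1 Reduction to a fixed half-space

Write $\tau=x_1+\psi$. At a point where $\nabla\psi=q$ and $\theta=r$, the front moves in the direction of $e_1+q$ with speed $S=1/|e_1+q|$. The Rankine–Hugoniot relations give the state $H(q,r)=(\rho,u,p)$ behind it:

$$
u=\kappa\Big(S^2-\frac\beta{1+r}\Big)(e_1+q),\qquad p=p_0+\kappa\big((1+r)S^2-\beta\big),\qquad \rho=\frac{(1+r)S}{S-|u|}.
$$

For small $(q,r)$ this is an admissible shock, and $H(0,0)=U_-$. The differential of $H$ at the origin satisfies

$$
\dot p=\kappa(r-2q_1),\qquad \dot u_1=\kappa\big(\beta r-(1+\beta)q_1\big),\qquad \dot u'=\kappa(1-\beta)q'. \tag{3.4}
$$

Since $\beta\neq1$, the map $(q,r)\mapsto(\dot u,\dot p)$ is invertible. Hence

$$
U=\Phi(V):=H(q,r)+z\,(1,0,0),\qquad V=(q,r,z)\in\mathbb R^d\times\mathbb R\times\mathbb R,
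$$

is a change of dependent variables near $U_-$.

We look for the shocked flow in the form

$$
U(t,x)=\Phi\big(V(t-\psi(x),x)\big). \tag{3.5}
$$

Then $V$ is defined on the fixed half-space $\Omega=\{t>x_1\}$. We parametrize its boundary $\Gamma$ by $x\in\mathbb R^d$.

Write the Euler system as $\partial_tU+\sum_j\mathcal A_j(U)\partial_jU=0$. The time shift in (3.5) replaces $\partial_j$ by $\partial_j-(\partial_j\psi)\partial_t$. Solving for $\partial_tV$ gives

$$
L(V,\nabla\psi)V=0\ \text{ in }\Omega,\qquad V=(\nabla\psi,\theta,0)\ \text{ on }\Gamma, \tag{3.6}
$$

where $L(a)=\partial_t+\sum_jA_j(a)\partial_j$ depends smoothly on $a$ near $0$. The boundary condition is now linear, with constant coefficients.

For small $a$, the operator $L(a)$ inherits a Friedrichs symmetrizer from the Euler system. Up to a nonzero factor, its characteristic polynomial is

$$
(\omega+u\cdot\tilde\xi)^d\Big[(\omega+u\cdot\tilde\xi)^2-\frac{\gamma p}\rho|\tilde\xi|^2\Big],\qquad\tilde\xi=\xi-\omega\nabla\psi.
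$$

Its roots $\omega$ therefore have the constant multiplicities $d,1,1$.

We shall also use the variables $(t,x',y)$, with $y=t-x_1>0$. The sound speed $c_-$ of $U_-$ satisfies $c_-^2=w(\beta+\gamma\kappa(1-\beta))$. Since $(\gamma+1)\kappa=2$,

$$
c_-^2-w^2=w(1-\beta)>0. \tag{3.7}
$$

We put $M=w/c_-\in(0,1)$. The speeds of $L(0)$ in the direction $y$ are $w$ ($d$ times) and $w\pm c_-$. Thus $\Gamma$ is noncharacteristic, and $d+1$ speeds are positive.

### 3.2 Two uniform stability conditions

For $\operatorname{Re}s>0$ and $\eta\in\mathbb R^{d-1}$, let $E(s,\eta)$ be the space of values $v(0)$ of the solutions $e^{st+i\eta\cdot x'}v(y)$ of $L(0)v=0$ that decay as $y\to\infty$. Its dimension is the number of positive speeds, and it extends continuously to $\operatorname{Re}s\ge0$, $(s,\eta)\ne0$ [1, 15].

Consider the problem

$$
L(a)v=f\ \text{ in }\Omega,\qquad Bv+b\nabla\varphi=f_\Gamma\ \text{ on }\Gamma, \tag{3.8}
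$$

with constant matrices $B,b$ and a scalar unknown $\varphi$ on $\Gamma$. The boundary condition is *uniformly stable* if, for all these $(s,\eta)$, the map $(v,\varphi)\mapsto Bv+b(s,i\eta)\varphi$ is a bijection from $E(s,\eta)\times\mathbb C$ onto the space of boundary data. We also allow problems in which $b$ and $\varphi$ are omitted throughout.

Let $H^k_\lambda=e^{\lambda t}H^k$. We denote the $L^2_\lambda$ norms on $\Omega$ and $\Gamma$ by $\|\cdot\|_\lambda$ and $|\cdot|_\lambda$. We use the following linear theory; see [15, 19], [21, Sections 2–3] and [1, Chapters 9 and 12], and also [6]. These references present the case with $\varphi$ for linearized shock equations, whose coefficients enter the proofs through the hypotheses listed here.

**Theorem 3.2** (Kreiss, Majda, Métivier). *Let $L(a)$ be smooth in $a$, Friedrichs symmetrizable and of constant multiplicities. Suppose that $\Gamma$ is noncharacteristic and that the boundary condition is uniformly stable at $a=0$. Let $\alpha>(d+3)/2$ be an integer. There exist $\epsilon_0,\lambda_0,C>0$ such that the following holds for $\lambda\ge\lambda_0$.*

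*(i) If $\|a\|_{W^{1,\infty}(\Omega)}\le\epsilon_0$ and $f,f_\Gamma\in L^2_\lambda$, then (3.8) has a unique solution with $v,\,v|_\Gamma\in L^2_\lambda$ and $\varphi\in H^1_\lambda$. It vanishes for $t<0$ if the data do, and*

$$
\lambda\|v\|_\lambda^2+|v|_\lambda^2+\lambda^2|\varphi|_\lambda^2+|\nabla\varphi|_\lambda^2\le C\big(\lambda^{-1}\|f\|_\lambda^2+|f_\Gamma|_\lambda^2\big). \tag{3.9}
$$

*(ii) Suppose also that $\|a\|_{H^\alpha(\Omega)}+\|a\|_{H^\alpha(\Gamma)}\le\epsilon_0$, $f=0$ and $f_\Gamma\in H^\alpha_\lambda$. Then $v,\,v|_\Gamma\in H^\alpha_\lambda$ and $\varphi\in H^{\alpha+1}_\lambda$, with norms at most $C_\lambda\|f_\Gamma\|_{H^\alpha_\lambda}$.*

The boundary condition in (3.6) can be read in two ways.

- **(F)** In the forward problem, $\theta$ is given and $\psi$ is unknown. The boundary operator is $(v,\varphi)\mapsto v-(\nabla\varphi,0,0)$.
- **(I)** In the inverse problem, $\psi$ is given. The boundary operator is $v=(q,r,z)\mapsto(q,z)$, and $\theta$ is read off from the trace of $r$.

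The stability of (F) is due to Majda [19], and (3.10) below is a form of the classical linear interaction law [4, 12]. The additional fact that we need is the stability of (I). One computation gives all three.

**Lemma 3.1.** *Let $\mu=\sqrt{s^2+w(1-\beta)|\eta|^2}$, with $\operatorname{Re}\mu>0$ for $\operatorname{Re}s>0$, extended by continuity. If $((s,i\eta)\varphi,r,0)\in E(s,\eta)$, then*

$$
\boxed{\ (\mu^2+2Ms\mu+\beta s^2)\,\varphi=(M\mu+\beta s)\,r.\ } \tag{3.10}
$$

*Neither coefficient vanishes for $\operatorname{Re}s\ge0$, $(s,\eta)\ne0$. Both (F) and (I) are uniformly stable.*

*Proof.* First let $\operatorname{Re}s>0$. In the original dependent variables, with $D=s+w\partial_y$, a mode satisfies

$$
D\dot p+\frac{c_-^2}w(-\partial_y\dot u_1+i\eta\cdot\dot u')=0,\qquad D\dot u_1=w\,\partial_y\dot p,\qquad D\dot u'=-iw\eta\,\dot p. \tag{3.11}
$$

Hence $D^2\dot p=c_-^2(\partial_y^2-|\eta|^2)\dot p$. The exponential solutions $e^{-\nu y}$ satisfy $(s-w\nu)^2=c_-^2(\nu^2-|\eta|^2)$. By (3.7), the two roots are given by

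$$
(c_-^2-w^2)\nu_\pm+ws=\pm c_-\mu.
$$

Neither root is purely imaginary, since $s-w\nu$ would then be purely imaginary too. By continuity from $\eta=0$, we have $\operatorname{Re}\nu_+>0>\operatorname{Re}\nu_-$. A decaying mode therefore has $\partial_y\dot p=-\nu_+\dot p$. Eliminating $\partial_y\dot u_1$ between the first two equations of (3.11) gives

$$
s\,\dot u_1+M\mu\,\dot p+iw\,\eta\cdot\dot u'=0.
$$

This relation on $E(s,\eta)$ persists for $\operatorname{Re}s=0$. Inserting (3.4) with $q=(s,i\eta)\varphi$, we get

$$
(\beta s+M\mu)r=\big[(1+\beta)s^2+2Ms\mu+w(1-\beta)|\eta|^2\big]\varphi,
$$

which is (3.10).

For $\operatorname{Re}s>0$, the number $(\mu/s)^2=1+w(1-\beta)|\eta|^2/s^2$ never belongs to $(-\infty,0]$. Since $\mu/s=1$ at $\eta=0$, it follows that $\operatorname{Re}(\mu/s)>0$. By continuity, $\operatorname{Re}(\mu/s)\ge0$ whenever $\operatorname{Re}s\ge0$ and $s\ne0$. On the other hand, all roots of

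$$
Z^2+2MZ+\beta\qquad\text{and}\qquad MZ+\beta
$$

have negative real part, because $M,\beta>0$. Thus neither coefficient in (3.10) vanishes when $s\neq0$. When $s=0$, they equal $\mu^2\ne0$ and $M\mu\ne0$.

Taking $r=0$ in (3.10) shows that the boundary map of (F) is injective. Taking $\varphi=0$ shows the same for (I). Their targets have dimensions $d+2$ and $d+1$, and $\dim E=d+1$, so both are bijective. ∎

### 3.3 Proof of Theorem 3.1

Fix $\lambda$ large enough for Theorem 3.2 with both boundary conditions. Put $T=R+2$, where $R$ is chosen in Step 3. In Steps 1–3, constants denoted by $C$ are independent of $T$, while $C_T$ may depend on it. We choose $\delta$ last.

**Step 1: existence.** Let $\chi(t)$ be smooth, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. Starting from $(V^0,\psi^0)=0$, solve

$$
L(a^n)V^{n+1}=0,\qquad V^{n+1}|_\Gamma=(\nabla\psi^{n+1},\theta,0),\qquad a^n=\chi(t)\big(V^n,\nabla\psi^n(x)\big).
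$$

We claim that $V^n=0$ for $t<0$, that $\psi^n=0$ for $x_1<0$, and that

$$
\|V^n\|_{H^\alpha_\lambda(\Omega)}+\|V^n\|_{H^\alpha_\lambda(\Gamma)}+\|\psi^n\|_{H^{\alpha+1}_\lambda}\le C\|\theta\|_{H^\alpha}. \tag{3.12}
$$

Suppose that this holds for $n$. In $\Omega$, the function $\chi\nabla\psi^n$ is supported in $0\le x_1\le t\le T+1$. So the norms of $a^n$ in Theorem 3.2 are at most $C_T\delta\le\epsilon_0$. That theorem, applied to (F), gives the claim for $n+1$.

By Sobolev embedding, $|\nabla V^n|\le C_T\delta$ for $t\le T+1$. Hence

$$
|L(a^n)(V^{n+1}-V^n)|=|(L(a^{n-1})-L(a^n))V^n|\le C_T\delta\big(|V^n-V^{n-1}|+|\nabla\psi^n-\nabla\psi^{n-1}|\big).
$$

A function $F$ of $x$ alone satisfies

$$
\|F\|_\lambda^2=(2\lambda)^{-1}|F|_\lambda^2. \tag{3.13}
$$

By (3.9), the iteration therefore contracts in $L^2_\lambda(\Omega)\times H^1_\lambda(\Gamma)$ for small $\delta$. The limit $(V,\psi)$ satisfies (3.12) by weak compactness, and

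$$
L(a)V=0,\qquad V|_\Gamma=(\nabla\psi,\theta,0),\qquad a=\chi(V,\nabla\psi).
$$

It solves (3.6) for $t\le T$. For small $\delta$ we have $|\psi|+|\nabla\psi|\le1/4$ on $\{x_1\le T\}$. Formula (3.5), joined to the stationary state ahead of the front, gives the required flow up to time $R+1$. The bound (3.1) follows from (3.12).

**Step 2: the forward estimate in $L^2$.** Let $(V',\psi')$ correspond to $\theta'$. Put $v=V-V'$, $\varphi=\psi-\psi'$ and $\vartheta=\theta-\theta'$. The mean value formula gives

$$
L(a)v=B_1v+B_2\nabla\varphi,\qquad v|_\Gamma=(\nabla\varphi,\vartheta,0). \tag{3.14}
$$

The entries of $B_1,B_2$ are sums of products of $\chi$, a smooth function of $(a,a')$, and a first derivative of $V'$. Since $\alpha-2>(d+1)/2$,

$$
\|B_1\|_{W^{1,\infty}}+\|B_2\|_{W^{1,\infty}}\le C_T\delta. \tag{3.15}
$$

Apply (3.9) to (F), and absorb the source term using (3.13). This gives

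$$
\|v\|_\lambda+|\varphi|_\lambda+|\nabla\varphi|_\lambda\le C\|\vartheta\|_{L^2}, \tag{3.16}
$$

and hence (3.2) for $k=0$.

**Step 3: the inverse estimate.** Write $\langle x'\rangle=(1+|x'|^2)^{1/2}$ and $\tilde v=e^{-\langle x'\rangle}v$. By (3.14),

$$
|L(a)\tilde v|\le C\big(|\tilde v|+e^{-\langle x'\rangle}|\nabla\varphi|\big),
$$

and the $(q,z)$ components of $\tilde v|_\Gamma$ are $(e^{-\langle x'\rangle}\nabla\varphi,0)$.

Apply (3.9) to (I), with a fixed $\lambda_1\ge\lambda+1$ large enough to absorb the term in $\tilde v$. This is allowed because $\tilde v$ vanishes for $t<0$, so that it belongs to $L^2_{\lambda_1}$. The estimate controls the whole trace of $\tilde v$, including its component $e^{-\langle x'\rangle}\vartheta$. Since $\vartheta$ is supported in the unit cube,

$$
\|\vartheta\|_{L^2}\le C\big\|e^{-\lambda_1x_1-\langle x'\rangle}\nabla\varphi\big\|_{L^2(\mathbb R^d)}.
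$$

The function $\varphi$ vanishes for $x_1<0$. On $\{x_1\ge0\}$ the weight is at most $1$, and outside $Q$ it is at most $e^{-R}e^{-\lambda x_1}$. By (3.16),

$$
\|\vartheta\|_{L^2}\le C\|\nabla\varphi\|_{L^2(Q)}+Ce^{-R}\|\vartheta\|_{L^2}.
$$

We choose $R$ with $Ce^{-R}\le1/2$. This proves (3.3), and $T$ is now fixed.

**Step 4: the cases $k=\pm1$.** Use the variables $(t,x',y)$, and multiply (3.14) by the inverse of the coefficient of $\partial_y$:

$$
\partial_yv+\sum_jK_j(a)\partial_jv=\tilde B_1v+\tilde B_2\,(\nabla\varphi)(t-y,x').
$$

Here $\partial_j$ runs over the derivatives in $(t,x')$, and $\tilde B_1,\tilde B_2$ satisfy (3.15).

Let $\Lambda=e^{\lambda t}(1-\Delta_{t,x'})^{k/2}e^{-\lambda t}$, acting at fixed $y$. It commutes with derivatives and with translations in $(t,x')$. Thus $(\Lambda v,\Lambda\varphi)$ satisfies the boundary condition (F) with datum $(0,\Lambda\vartheta,0)$, and the interior source is

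$$
\sum_j[K_j(a),\Lambda]\partial_jv+\Lambda(\tilde B_1v)+\Lambda(\tilde B_2\nabla\varphi). \tag{3.17}
$$

Multiplication by a function in $W^{1,\infty}$ is bounded on $H^1$, and by duality on $H^{-1}$. With (3.13), the last two terms therefore have norm at most $C\delta(\|\Lambda v\|_\lambda+|\nabla\Lambda\varphi|_\lambda)$.

For a commutator term, fix $y$ and put $F=K_j(a)-K_j(0)$. By the trace theorem, $\|F\|_{H^{\alpha-1/2}(\mathbb R^d)}\le C\delta$, uniformly in $y$. In Fourier variables, the operator that sends $e^{-\lambda t}\Lambda v$ to $e^{-\lambda t}[F,\Lambda]\partial_jv$ has a kernel bounded by

$$
C|\widehat F(\xi-\xi')|\,\big|\langle\xi\rangle^k-\langle\xi'\rangle^k\big|\,\langle\xi'\rangle^{1-k}\le C|\widehat F(\xi-\xi')|\,\langle\xi-\xi'\rangle^2.
$$

Since $\alpha-1/2>2+d/2$, we have $\int\langle\xi\rangle^2|\widehat F|\,d\xi\le C\delta$. By Young's inequality, the first term of (3.17) has norm at most $C\delta\|\Lambda v\|_\lambda$.

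For small $\delta$, all of (3.17) is absorbed in (3.9). We obtain $|\Lambda\varphi|_\lambda+|\nabla\Lambda\varphi|_\lambda\le C|\Lambda\vartheta|_\lambda$, that is,

$$
\|e^{-\lambda x_1}\varphi\|_{H^{k+1}}\le C\|e^{-\lambda x_1}\vartheta\|_{H^k}.
$$

Since $Q$ and the support of $\vartheta$ are bounded, (3.2) follows. ∎

We decrease $\delta$ once more, so that for every $\theta\in\Theta$,

$$
|\tau_\theta-x_1|\le\tfrac14\ \text{ on }Q,\qquad \big|G_\theta(t,x)-\operatorname{sign}(t-\tau_\theta(x))\big|\le\tfrac12\ \text{ a.e. on }\mathcal W. \tag{3.18}
$$

From now on $\delta$ is fixed. By (3.12), (3.16) and interpolation, $V$ and $\psi$ depend continuously on $\theta$, locally uniformly. Hence $G_\theta(t,x)$ is jointly measurable and (2.4) is well defined.

## 4 Convergence of the posterior distribution

Put

$$
\boxed{\ r_N=N^{-\frac\alpha{\alpha+1+d}},\qquad \varepsilon_N=N^{-\frac{\alpha+1}{\alpha+1+d}}.\ }
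$$

The next three theorems concern the model of Section 2, with $R$ and $\delta$ as chosen above. The first identifies the best possible accuracy.

**Theorem 4.1** (Minimax rate). *There exist $c,K>0$ and estimators $\hat\theta_N$ such that, for all large $N$,*

$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat\theta_N-\theta\|_{L^2}>Kr_N\big)\le e^{-N^c}, \tag{4.1}
$$

*whereas every estimator $\tilde\theta_N$ satisfies*

$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\tilde\theta_N-\theta\|_{L^2}\ge c\,r_N\big)\ge\tfrac12. \tag{4.2}
$$

The posterior reaches this accuracy without any tuning of the prior, outside a null set of that prior.

**Theorem 4.2** (Arbitrary priors). *Let $\Pi$ be any Borel probability measure on $\Theta$. For $\Pi$-almost every $\theta_0$,*

$$
\Pi\big(\|\theta-\theta_0\|_{L^2}>2Kr_N\mid D_N\big)\longrightarrow0\qquad\mathbb P_{\theta_0}\text{-almost surely}.
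$$

The third theorem applies at a prescribed $\theta_0$ and allows a surrogate. The exact posterior is the case $\widetilde G_{N,\theta}=G_\theta$.

**Theorem 4.3** (Prescribed truth and surrogates). *Let $\theta_0\in\Theta$ and $A>0$. Suppose that, for all small $\epsilon>0$,*

$$
\Pi\big(\|\theta-\theta_0\|_{H^{-1}}\le\epsilon\big)\ge\exp\big(-A\epsilon^{-d/(\alpha+1)}\big). \tag{4.3}
$$

*Suppose that the surrogates are jointly measurable and that, for all $\theta\in\Theta$,*

$$
\|\widetilde G_{N,\theta}\|_{L^\infty(\mathcal W)}\le A,\qquad\|\widetilde G_{N,\theta}-G_\theta\|^2_{L^2(\mathcal W)}\le A\varepsilon_N. \tag{4.4}
$$

*Then there is $K'$ such that the $\widetilde\Pi(\cdot\mid D_N)$-probability of the set where*

$$
\|\tau_\theta-\tau_{\theta_0}\|_{L^1(Q)}\le K'\varepsilon_N\qquad\text{and}\qquad\|\theta-\theta_0\|_{L^2}\le K'\varepsilon_N^{\alpha/(\alpha+1+d/2)} \tag{4.5}
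$$

*tends to $1$ in $\mathbb P_{\theta_0}$-probability. The second rate is $o(N^{-1/2})$ if $\alpha\ge2d+1$.*

### 4.1 Some definitions and known theorems

For a regression function $G$, let $P_G$ be the law of one observation in (2.3). Let $d_H$ be the Hellinger distance. A Gaussian computation gives

$$
D_{\rm KL}(P_G\|P_{G'})=\frac{\|G-G'\|^2_{L^2(\mathcal W)}}{2\sigma^2|\mathcal W|},\qquad d_H^2(P_G,P_{G'})=\frac2{|\mathcal W|}\int_{\mathcal W}\Big(1-e^{-(G-G')^2/(8\sigma^2)}\Big). \tag{4.6}
$$

For uniformly bounded regression functions, $d_H^2$ is therefore comparable to $\|G-G'\|_{L^2}^2$. The second moment of the log-likelihood ratio is also at most $C\|G-G'\|_{L^2}^2$.

**Theorem 4.4** ([26, Theorem 2.5]). *Let $\theta_0,\dots,\theta_m$ be at mutual distances at least $2r$. Suppose that the corresponding laws of the data satisfy $D_{\rm KL}(\mathbb P_{\theta_j}\|\mathbb P_{\theta_0})\le\frac1{10}\log m$ for all $j$. If $m$ exceeds an absolute constant, then every estimator has error at least $r$ with probability at least $1/2$ under some $\theta_j$.*

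**Theorem 4.5** ([10, Theorem 2.1]). *Consider $N$ independent observations with law $P_0$, and priors $\Pi_N$ carried by sets $\mathcal P_N$ of laws with densities. Let $\epsilon_N\to0$ with $N\epsilon_N^2\to\infty$. Suppose that:*

- *every $\epsilon_N$-separated subset of $(\mathcal P_N,d_H)$ has at most $e^{N\epsilon_N^2}$ elements;*
- *$\Pi_N$ gives mass at least $e^{-N\epsilon_N^2}$ to the laws $P$ for which the first two $P_0$-moments of $\log(dP_0/dP)$ are at most $\epsilon_N^2$.*

*Then, for some $K$, the posterior probability of $d_H(P,P_0)>K\epsilon_N$ tends to zero in probability.*

We also use the entropy bound for Sobolev embeddings [9, Section 3.3]: $\Theta$ has an $\epsilon$-net for the $H^{-1}$ norm with at most $\exp(C\epsilon^{-d/(\alpha+1)})$ elements. In particular, a single prior can satisfy (4.3) at every $\theta_0\in\Theta$. An example is $\sum_{j\ge1}2^{-j}\Pi_j$, where $\Pi_j$ is uniform on such a net of radius $2^{-j}$.

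### 4.2 Proof of Theorem 4.1

The first lemma relates the statistical distance to the front and to the unknown.

**Lemma 4.1.** *For $\theta,\theta'\in\Theta$,*

$$
\boxed{\ \|\tau_\theta-\tau_{\theta'}\|_{L^1(Q)}\le\|G_\theta-G_{\theta'}\|^2_{L^2(\mathcal W)}\le C\|\theta-\theta'\|_{H^{-1}}.\ } \tag{4.7}
$$

*The part of $\mathcal W$ that is not between the two fronts contributes at most $C\|\theta-\theta'\|_{L^2}^2$ to the middle term.*

*Proof.* We keep the notation of (3.14). The region between the fronts has volume $\|\varphi\|_{L^1(Q)}$. On it, $1\le|G_\theta-G_{\theta'}|\le3$ by (3.18). This gives the first inequality.

Ahead of both fronts, $|G_\theta-G_{\theta'}|\le C|\vartheta(x)|$. Behind both, (3.5) and the Lipschitz bound on $V'$ give

$$
|G_\theta-G_{\theta'}|(t,x)\le C\big(|v(t-\psi(x),x)|+|\varphi(x)|\big).
$$

The last assertion now follows from (3.16). Altogether,

$$
\|G_\theta-G_{\theta'}\|_{L^2(\mathcal W)}^2\le9\|\varphi\|_{L^1(Q)}+C\|\vartheta\|_{L^2}^2.
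$$

We conclude by (3.2) with $k=-1$ and by $\|\vartheta\|_{L^2}^2\le\|\vartheta\|_{H^{-1}}\|\vartheta\|_{H^1}$. ∎

We next estimate the gradient of the front. The estimator is a piecewise polynomial one, of the kind used for image boundaries [14]. We give a proof because we need an $L^2$ bound under Sobolev regularity, with summable failure probabilities.

**Lemma 4.2.** *There exist $C,c>0$ and estimators $\hat k_N$ such that, for all large $N$,*

$$
\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat k_N-\nabla\tau_\theta\|_{L^2(Q)}>Cr_N\big)\le e^{-N^c}.
$$

*Proof.* **Step 1: construction.** Divide $Q$ into $J$ cubes of side $h=2R/\lceil N^{1/(\alpha+1+d)}\rceil$. Then

$$
Nh^d\varepsilon_N\asymp1,\qquad h^{\alpha+1}\asymp\varepsilon_N,\qquad \varepsilon_N/h\asymp r_N.
$$

For each cube $I$, consider the polynomials $P$ of degree at most $\alpha$ with $|P-x_1|\le1$ on $I$. Let $\mathcal N_I$ be a maximal $\varepsilon_N$-separated subset of them in $L^\infty(I)$. Write $X_i=(t_i,\mathbf x_i)$, and let $\hat P_I$ maximize over $\mathcal N_I$ the score

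$$
\sum_{i:\ \mathbf x_i\in I}m_i\,\mathbf 1\{t_i>P(\mathbf x_i)\}.
$$

We set $\hat k_N=\nabla\hat P_I$ on $I$.

**Step 2: approximation.** Let $\tau=\tau_\theta=x_1+\psi$. By the Bramble–Hilbert lemma [3, Chapter 4], there is a polynomial $P_I^*$ of degree at most $\alpha$ with

$$
\|\tau-P_I^*\|_{L^\infty(I)}+h^{1-d/2}\|\nabla(\tau-P_I^*)\|_{L^2(I)}\le b_I:=Ch^{\alpha+1-d/2}\|\psi\|_{H^{\alpha+1}(I)}. \tag{4.8}
$$

By (3.1), $\sum_Ib_I^2\le CJ\varepsilon_N^2$, and $b_I\le1/2$ for large $N$. By (3.18), some $P_I^0\in\mathcal N_I$ then lies within $\varepsilon_N$ of $P_I^*$.

For $P\in\mathcal N_I$, put $\ell(P)=\|P-P_I^0\|_{L^\infty(I)}/\varepsilon_N$. By equivalence of norms on polynomials,

$$
\|P-P_I^0\|_{L^1(I)}\ge c\,h^d\varepsilon_N\,\ell(P). \tag{4.9}
$$

Call $P$ *far* if $\varepsilon_N\ell(P)\ge C_1(b_I+\varepsilon_N)$. We choose $C_1$ so large that every far $P$ satisfies

$$
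\|P-P_I^0\|_{L^1(I)}\ge8\|P_I^0-\tau\|_{L^1(I)}. \tag{4.10}
$$

Let $Z_I=\ell(\hat P_I)$ if $\hat P_I$ is far, and $Z_I=0$ otherwise. By (4.8) and the inverse inequality for polynomials,

$$
\|\hat k_N-\nabla\tau\|_{L^2(Q)}^2\le Ch^{d-2}\sum_I\big(b_I^2+\varepsilon_N^2(1+Z_I^2)\big)\le Cr_N^2\Big(1+\frac1J\sum_IZ_I^2\Big). \tag{4.11}
$$

**Step 3: a joint deviation bound.** Take any family $\mathcal J$ of distinct cubes, and a far polynomial $P_I$ for each $I\in\mathcal J$. Put

$$
\Delta(t,x)=\sum_{I\in\mathcal J}\mathbf 1_I(x)\big(\mathbf 1\{t>P_I(x)\}-\mathbf 1\{t>P_I^0(x)\}\big).
$$

The event $\Delta(X_1)\ne0$ has probability $\varpi=|\mathcal W|^{-1}\sum_{I\in\mathcal J}\|P_I-P_I^0\|_{L^1(I)}$.

Where $\Delta\ne0$, we have $\Delta=-\operatorname{sign}(t-P_I^0)$ almost everywhere. By (3.18), $G_\theta\Delta\le-1/2$ there, except when $t$ lies between $P_I^0$ and $\tau$. In that case $G_\theta\Delta\le3/2$. Hence (4.10) gives

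$$
\mathbb E[m_1\Delta(X_1)]\le-\frac\varpi2+2\cdot\frac\varpi8=-\frac\varpi4.
$$

Since $G_\theta$ is bounded and the noise is Gaussian, a small fixed $\epsilon>0$ satisfies

$$
\mathbb E\,e^{\epsilon m_1\Delta(X_1)}\le1-\epsilon\varpi/4+C\epsilon^2\varpi\le e^{-c\varpi}.
$$

If $\hat P_I=P_I$ for all $I\in\mathcal J$, then $\sum_im_i\Delta(X_i)\ge0$. Markov's inequality and (4.9) give

$$
\mathbb P_\theta\big(\hat P_I=P_I\text{ for all }I\in\mathcal J\big)\le e^{-cN\varpi}\le\prod_{I\in\mathcal J}e^{-c'\ell(P_I)}.
$$

By a volume comparison, at most $(2j+1)^{D}$ elements of $\mathcal N_I$ have $\ell(P)\le j$, where $D=\binom{\alpha+d}d$. Summing over the $P_I$, we obtain for all integers $n_I\ge1$

$$
\mathbb E\prod_{I\in\mathcal J}Z_I^{2n_I}\le\prod_{I\in\mathcal J}\sum_{P\in\mathcal N_I}\ell(P)^{2n_I}e^{-c'\ell(P)}\le\prod_{I\in\mathcal J}C_2^{\,n_I}(2n_I)!. \tag{4.12}
$$

**Step 4: conclusion.** Let $n=\lfloor J^{1/3}\rfloor$. Expand $(\sum_IZ_I^2)^n$ as a sum over sequences of $n$ cubes, and let $n_I$ count the occurrences of $I$. Appending a cube to a shorter sequence multiplies $\prod_I(2n_I)!$ by $2$ if the cube is new. Otherwise it multiplies it by at most $4n^2$, and this happens for at most $n$ of the $J$ choices. By (4.12),

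$$
\mathbb E\Big(\frac1J\sum_IZ_I^2\Big)^n\le C_2^n\Big(2+\frac{4n^3}J\Big)^n\le(6C_2)^n.
$$

Thus $J^{-1}\sum_IZ_I^2\le6eC_2$ with probability at least $1-e^{-n}$. Since $n$ grows like a positive power of $N$, the lemma follows from (4.11). ∎

*Proof of (4.1).* Choose a finite $r_N$-net of $\Theta$ in $L^2$. Let $\hat\theta_N$ minimize $\|\hat k_N-\nabla\tau_{\theta'}\|_{L^2(Q)}$ over $\theta'$ in this net. On the event where $\|\hat k_N-\nabla\tau_\theta\|_{L^2(Q)}\le Cr_N$, the minimum is at most $Cr_N$, by (3.2) with $k=0$. Then $\|\nabla\tau_{\hat\theta_N}-\nabla\tau_\theta\|_{L^2(Q)}\le Cr_N$, and (3.3) gives $\|\hat\theta_N-\theta\|_{L^2}\le Kr_N$. Lemma 4.2 bounds the probability of the complementary event. ∎

*Proof of (4.2).* Fix a nonzero $F\in C_c^\infty((0,1)^d)$ and a small $c_0>0$. For an integer $n$ and $\omega\in\{0,1\}^{n^d}$, put

$$
\theta_\omega(x)=c_0n^{-\alpha}\sum_{j\in\{0,\dots,n-1\}^d}\omega_j\,(\partial_1F)(nx-j). \tag{4.13}
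$$

The summands have disjoint supports, so $\|\theta_\omega\|_{H^\alpha}\le Cc_0\le\delta$. Moreover, $\theta_\omega$ is the $x_1$-derivative of a function whose $L^2$ norm is at most $Cc_0n^{-\alpha-1}$. The same bound therefore holds for $\|\theta_\omega\|_{H^{-1}}$.

For $n^d\ge8$, the Varshamov–Gilbert lemma [26, Lemma 2.9] provides the vector $0$ and $m\ge2^{n^d/8}$ other vectors $\omega$, at mutual Hamming distances at least $n^d/8$. The corresponding $\theta_\omega$ are $c\,c_0n^{-\alpha}$-separated in $L^2$.

Take $n=\lceil N^{1/(\alpha+1+d)}\rceil$. By (4.6) and Lemma 4.1, the laws of $D_N$ satisfy

$$
D_{\rm KL}(\mathbb P_{\theta_\omega}\|\mathbb P_0)\le CNc_0n^{-\alpha-1}\le Cc_0n^d.
$$

For small $c_0$, this is at most $\frac1{10}\log m$. Since $n^{-\alpha}\asymp r_N$, Theorem 4.4 gives (4.2). ∎

### 4.3 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* We use a quantitative form of Doob's argument [8]. Draw $\theta_0$ from $\Pi$, and then an infinite sequence of observations from $\mathbb P_{\theta_0}$. The posterior is the conditional law of $\theta_0$ given $D_N$. Hence, by (4.1),

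$$
\mathbb E\,\Pi\big(\|\theta-\hat\theta_N\|_{L^2}>Kr_N\mid D_N\big)=\mathbb P\big(\|\theta_0-\hat\theta_N\|_{L^2}>Kr_N\big)\le e^{-N^c}.
$$

These bounds are summable. Almost surely, the posterior probability on the left tends to zero, and $\|\theta_0-\hat\theta_N\|_{L^2}\le Kr_N$ for all large $N$. The triangle inequality and Fubini's theorem finish the proof. ∎

*Proof of Theorem 4.3.* By (4.4) and Lemma 4.1, the condition $\|\theta-\theta'\|_{H^{-1}}\le\varepsilon_N$ implies

$$
\|\widetilde G_{N,\theta}-G_{\theta'}\|^2_{L^2(\mathcal W)}\le C\varepsilon_N.
$$

Note that $N\varepsilon_N=\varepsilon_N^{-d/(\alpha+1)}$. By the entropy bound and (4.6), the laws $P_{\widetilde G_{N,\theta}}$ are covered by $e^{CN\varepsilon_N}$ Hellinger balls of radius $C\sqrt{\varepsilon_N}$. By (4.3), the prior gives mass at least $e^{-AN\varepsilon_N}$ to those for which the two moments in Theorem 4.5 are at most $C\varepsilon_N$.

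We may therefore apply Theorem 4.5 to the image of $\Pi$ under $\theta\mapsto P_{\widetilde G_{N,\theta}}$, with $P_0=P_{G_{\theta_0}}$ and with $\epsilon_N^2$ a large multiple of $\varepsilon_N$. By (4.4) and (4.6), the surrogate posterior concentrates on

$$
\|G_\theta-G_{\theta_0}\|_{L^2(\mathcal W)}^2\le C\varepsilon_N.
$$

Lemma 4.1 gives the first bound in (4.5). For the second, let $\varphi=\tau_\theta-\tau_{\theta_0}$. By (3.3) and the Gagliardo–Nirenberg inequality on $Q$,

$$
\|\theta-\theta_0\|_{L^2}\le C\|\nabla\varphi\|_{L^2(Q)}\le C\|\varphi\|_{L^1(Q)}^{\varrho}\|\varphi\|_{H^{\alpha+1}(Q)}^{1-\varrho},\qquad \varrho=\frac\alpha{\alpha+1+d/2}.
$$

The last factor is bounded by (3.1). Finally, the exponent

$$
\frac{\alpha(\alpha+1)}{(\alpha+1+d)(\alpha+1+d/2)}
$$

increases with $\alpha$ and exceeds $1/2$ at $\alpha=2d+1$. ∎

## 5 Comparisons

### 5.1 Measurements that do not see the front

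The gain comes from the discontinuity itself. It is lost if the medium is measured directly, and also if the flow is measured only away from the shock.

**Proposition 5.1.** *Modify the experiment in one of two ways:*

*(a) no shock is sent, so that $G_\theta(t,x)=g(1+\theta(x),0,p_0)$;*

*(b) the shock is sent, but the $X_i$ are uniform on $\{(t,x)\in\mathcal W:|t-x_1|\ge1/2\}$.*

*Then (4.2) holds with $r_N$ replaced by $N^{-\alpha/(2\alpha+d)}$.*

*Proof.* In both cases $D_{\rm KL}(\mathbb P_\theta\|\mathbb P_0)\le CN\|\theta\|_{L^2}^2$. For (b), this follows from (3.18) and the last assertion of Lemma 4.1. The usual regression argument [26] then applies. Take the functions (4.13) with $n=\lceil N^{1/(2\alpha+d)}\rceil$. The divergences are at most $CNc_0^2n^{-2\alpha}\le Cc_0^2n^d$, and Theorem 4.4 concludes the proof. ∎

**Table 1:** Exponents $a$ in the $L^2$ rates $N^{-a}$. The parametric exponent is $0.5$.

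| $d$ | $\alpha$ | Theorems 4.1 and 4.2 | Theorem 4.3 | Without the front, at most |
|---|---|---|---|---|
| 1 | 4 | 0.667 | 0.606 | 0.444 |
| 2 | 5 | 0.625 | 0.536 | 0.417 |
| 3 | 7 | 0.636 | 0.536 | 0.412 |

### 5.2 Finitely many parameters with a uniform prior

The computations in [2] use a few parameters and uniform priors. For this kind of prior, our estimates give contraction at every true value.

**Proposition 5.2.** *Let $\mathcal F$ be a finite-dimensional space of $H^\alpha$ functions supported in $[0,1]^d$, and let $\Pi$ be uniform on $\Theta\cap\mathcal F$. For every $\theta_0\in\Theta\cap\mathcal F$, there is $K$ such that*

$$
\Pi\Big(\|\theta-\theta_0\|_{L^2}>K\frac{\log N}N\ \Big|\ D_N\Big)\longrightarrow0\qquad\text{in }\mathbb P_{\theta_0}\text{-probability}.
$$

*Proof.* Let $\theta,\theta'\in\Theta\cap\mathcal F$, and put $\vartheta=\theta-\theta'$ and $\varphi=\tau_\theta-\tau_{\theta'}$. By (3.3) and interpolation, for every $\epsilon>0$,

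$$
\|\vartheta\|_{L^2}\le\epsilon\|\varphi\|_{H^2(Q)}+C_\epsilon\|\varphi\|_{L^1(Q)}.
$$

By (3.2) with $k=1$ and the equivalence of norms on $\mathcal F$, we have $\|\varphi\|_{H^2(Q)}\le C_{\mathcal F}\|\vartheta\|_{L^2}$. The first term is thus absorbed for small $\epsilon$. Lemma 4.1 then gives

$$
\|G_\theta-G_{\theta'}\|_{L^2(\mathcal W)}^2\asymp\|\theta-\theta'\|_{L^2}.
$$

Covering numbers of $\Theta\cap\mathcal F$, and reciprocals of the prior masses of balls, are bounded by a power of the inverse radius. Theorem 4.5 therefore applies with $\epsilon_N^2$ a large multiple of $(\log N)/N$. ∎

## 6 Conclusions

A shock that crosses a small smooth density perturbation in a perfect gas records the perturbation in its arrival times. The record is stable in every dimension and for every shock strength. When the flow is sampled uniformly in a large enough space-time window, the minimax rate of recovery is $N^{-\alpha/(\alpha+1+d)}$. Every prior on the class attains this rate at almost every true value. The discontinuity that complicates the construction of surrogates thus makes the inverse problem statistically better conditioned than direct measurement of the medium.

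The results are restricted to a small ball of $H^\alpha$, whose radius depends on $\alpha$ and on the shock. This excludes material interfaces and secondary shocks. The front is also assumed to be observed without viscous or instrumental smoothing. At a prescribed true value in the infinite-dimensional class, we have proved only the slower posterior rate of Theorem 4.3, and we do not know whether it can be improved to $r_N$. Condition (4.4) gives a sufficient accuracy for a surrogate, but we have not studied the cost of reaching it.
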